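# Sharp Thresholds and Exact Asymptotics for Simulated Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo maximum likelihood fits a Markov random field with $p$ parameters by reweighting $m$ simulated configurations. We determine its behavior when $m$ is proportional to $p$, allowing sufficient statistics that are dependent and far from Gaussian. The estimator has a sharp existence threshold at $m=p/\Psi$, where $\Psi\le 1/2$ is an explicit smoothed depth of the observed statistic. This extends Wendel's convex hull threshold to arbitrary interior points of non-symmetric laws. With more draws, the estimator is the solution of a deformed likelihood equation plus isotropic noise. The deformation replaces exponential weights by Lambert weights, and it can create a false edge of constant strength. We prove asymptotic normality for most coordinates and derive corrected standard errors from the fitted importance weights.

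## 1 Introduction

### 1.1 Backgrounds and Related Work

The normalizing constant of a Markov random field (MRF) is usually intractable. Monte Carlo maximum likelihood estimation (MCMC-MLE) replaces it by an importance sampling average over $m$ draws from a reference law [1]. Its classical theory fixes the dimension $p$ and lets $m\to\infty$ [2].

High-dimensional results rely on sparsity. Miasojedow and Rejchel [3] analyze a Lasso version for the Ising model with $s$ edges and $m\gtrsim s^2\log p$. Wei, Lei, Han and Zhang [4], our starting point, obtain confidence intervals for general MRFs from $n$ observations when $s=O(1)$ and $m\gtrsim n\log p$. Their conditions are designed to make the simulation error negligible. Their experiments, however, use $m=n$ with $p/m$ between $0.05$ and $5$. This raises a basic question: what does the simulated likelihood estimate when there are only a bounded number of draws per parameter?

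Even existence is at stake. The estimator exists only when the observed statistic lies inside the convex hull of the simulated ones, a familiar obstacle in practice [5]. For the center of a symmetric law, Wendel's theorem [6] gives the threshold $m=2p$. For a point of Tukey depth $D$ under a general law, Hayakawa, Lyons and Oberhauser [7] place the required sample size between the orders $1/D$ and $p/D$.

Exact answers are known for related regression problems. Candès and Sur [8, 9] found the existence threshold and the bias of logistic regression with Gaussian covariates. General convex losses have been analyzed by leave-one-out arguments [10] and by Gaussian comparison [11]. Universality theorems [12, 13] transfer Gaussian formulas to other designs along directions with nearly Gaussian projections. That condition fails for an MRF as soon as one coupling differs from its reference value by a constant.

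The closest work studies this failure of universality. Mai and Liao [14] treat ridge-regularized classification of linear factor mixtures, and Wen et al. [15] treat random features. Yaakoubi et al. [16] describe regularized problems for concentrated designs through a partly heuristic extension of Gaussian comparison. The idea of splitting a fitted score into a non-Gaussian mean and Gaussian noise appears in these papers.

### 1.2 Our Contributions

We obtain three results, assuming tail bounds for linear forms, a law of large numbers for quadratic forms, and overlap with the reference law.

First, we locate the existence threshold exactly (Theorem 3.1). To our knowledge, no sharp threshold of this generality was known for convex hulls of independent random vectors.

Second, we identify the bias, the noise level and the optimal value of the simulated likelihood (Theorem 3.2). The bias is not a rescaling, and it creates false edges in the Ising model (Corollary 3.1).

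Third, we prove asymptotic normality and give a variance correction that can be computed from the simulation (Theorems 4.1 and 4.2).

The proofs use the leave-one-out expansion of [10]. We replace its leave-one-coordinate-out step, which needs independent coordinates, by a martingale central limit theorem. A geometric argument then removes both the regularization and the truncation of the exponential.

### 1.3 Outline and Notations

Section 2 gives the setting. Section 3 treats existence and bias, and Section 4 treats inference. All proofs are in the Appendix.

Limits are taken as $p\to\infty$, and all objects may depend on $p$. We write $\|\cdot\|$ for Euclidean and operator norms, and $c,C$ for positive constants independent of $p$. The variables $G,G_1$ are standard normal and independent of everything else, with distribution function $\Phi$. The Lambert function $W$ is defined by $W(y)e^{W(y)}=y$ for $y\ge0$.

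## 2 Preliminaries

### 2.1 Exponential Families and the Simulated Likelihood

Let $p(y\mid\theta)=e^{\theta^\top\varphi(y)}/C(\theta)$, $\theta\in\mathbb R^p$, be a minimal exponential family on a finite product space. Let $\bar\varphi$ be the average of $\varphi$ over $n$ observations. We treat $\bar\varphi$ as fixed unless stated otherwise. The exact criterion is $\mathcal L_n(\theta)=-\theta^\top\bar\varphi+\log C(\theta)$, and its minimizer is denoted by $\theta^\circ$.

Draw $Y_1,\dots,Y_m$ independently from the reference law $h=p(\cdot\mid\psi)$. The MCMC-MLE $\widehat\theta$ minimizes
$$
\mathcal L_n^m(\theta)=-\theta^\top\bar\varphi+\log\Big(\frac1m\sum_{i=1}^m\frac{e^{\theta^\top\varphi(Y_i)}}{h(Y_i)}\Big).
$$
Our results also hold for a Markov chain thinned so that its joint law is within $o(1)$ of $h^{\otimes m}$ in total variation.

For $Y\sim h$, put
$$
H=\operatorname{cov}\varphi(Y),\qquad z=H^{-1/2}\big(\varphi(Y)-\mathrm E\varphi(Y)\big),\qquad \Delta=H^{-1/2}\big(\bar\varphi-\mathrm E\varphi(Y)\big).
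$$
Throughout, $\kappa=p/m\in[1/K,K]$ for a constant $K$.

### 2.2 Assumptions

**Assumption 2.1.** For every unit vector $u$, $\mathrm E\,e^{|u^\top z|/K}\le2$. Moreover,
$$
\sup_{\|A\|\le1}\mathrm E\,|z^\top Az-\operatorname{tr}A|=o(p),\qquad \mathrm P\big(|\|z\|^2-p|\ge p/4\big)=o(1/p).
$$

**Assumption 2.2.** We have $\|\Delta\|\le K$, and $\mathrm E\big(u^\top(z-\Delta)\big)_+^2\ge1/K$ for every unit vector $u$.

Assumption 2.2 keeps $\bar\varphi$ away from the boundary of the convex support. The next lemma verifies both assumptions in standard cases.

**Lemma 2.1.** *Assumption 2.1 holds in each of the cases (a) and (b).*

*(a) The features are bounded, each depends on boundedly many sites, and each site enters boundedly many features. Also $H\succeq cI$, the single-site conditional probabilities of $h$ are at least $c$, and its Dobrushin matrix has norm at most $1-c$.*

*(b) The model is Ising with $\varphi(y)=(y_jy_k)_{\{j,k\}\in\mathcal E}$, each site lies in $O(\sqrt p)$ pairs of $\mathcal E$, and $\max_j\sum_k|\psi_{jk}|\le1-c$. This includes the model with all pairs.*

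*(c) Under Assumption 2.1, Assumption 2.2 holds for large $p$ if $\Delta$ is bounded and there is a random weight $w>0$ with $\mathrm Ew^2\le C$, $1/w$ tight, and $\|\mathrm E[w(z-\Delta)]\|\to0$. In particular, it holds if $\|H^{1/2}(\theta^\circ-\psi)\|$ and $M_1:=\mathrm E\big(p(Y\mid\theta^\circ)/h(Y)\big)^2$ are bounded.*

## 3 Existence Threshold and Limiting Bias

Define the smoothed depth of $\bar\varphi$ by
$$
\Psi=\inf_{\mu\in\mathbb R^p}\mathrm E\big(G+\mu^\top(z-\Delta)\big)_+^2 .
$$

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and fix $\varepsilon>0$.*

*(a) If $p/m\le\Psi-\varepsilon$, then with probability tending to one $\widehat\theta$ exists and is unique.*

*(b) If $p/m\ge\Psi+\varepsilon$, then with probability tending to one $\bar\varphi$ lies outside the convex hull of $\varphi(Y_1),\dots,\varphi(Y_m)$, and $\inf\mathcal L_n^m=-\infty$.*

The proof uses only the two assumptions on $z$ and $\Delta$. It therefore gives the threshold for a point to lie in the convex hull of a sample from any such law.

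We always have
$$
\frac1{2M_1}\le\Psi\le\frac12 .
$$
For the upper bound take $\mu=0$. For the lower bound apply the Cauchy–Schwarz inequality against $G_+\,p(Y\mid\theta^\circ)/h(Y)$. The critical number of draws thus lies between $2p$ and $2M_1p$. It equals $2p$ when the reference is the exact MLE, with no symmetry required.

When the estimator exists, it is governed by the following equations in $(\mu,\alpha,\tau)\in\mathbb R^p\times(0,\infty)^2$:
$$
\mathrm E[\omega(z-\Delta)]=0,\qquad \mathrm E\frac{\omega}{1+\omega}=\kappa,\qquad \mathrm E\,\omega^2=\kappa\alpha^2,\qquad\text{where }\ \omega=W\big(\tau e^{\mu^\top(z-\Delta)+\alpha G}\big).\tag{1}
$$

**Theorem 3.2.** *Under the conditions of Theorem 3.1(a), system (1) has a unique solution $(\mu_*,\alpha_*,\tau_*)$, with weight $\omega_*$. Write*
$$
H^{1/2}(\widehat\theta-\psi)=\mu_*+v .
$$
*Then $\|v\|=\alpha_*+o_p(1)$, and $u^\top v=o_p(1)$ for every deterministic sequence of unit vectors $u$. Moreover,*
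$$
\mathcal L_n^m(\widehat\theta)-\mathcal L_n^m(\psi)=\log(\mathrm E\omega_*/\tau_*)+o_p(1),\qquad \mathcal L_n^m(\widehat\theta)\le\mathcal L_n(\theta^\circ)-\kappa/2+o_p(1).
$$

With $W(y)$ replaced by $y$, the first equation in (1) is the exact likelihood equation. Since $W$ grows only logarithmically, the simulation in effect fits a different family to the observed moments. That family need not preserve conditional independence.

**Corollary 3.1.** *Fit the Ising model with all pairs, using the uniform reference $\psi=0$. Let the data come from the model with $\theta_{12}^*=\theta_{23}^*=\beta\ne0$ and all other couplings zero, and let $n/p\to\infty$. The depth $\Psi$ of the population statistic does not depend on the dimension and exceeds $1/8$. For every fixed ratio $p/m=\kappa<\Psi$, the estimate $\widehat\theta_{13}$ of the absent edge converges in probability to a strictly positive constant.*

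In contrast, null coordinates remain centered at zero in Gaussian logistic regression [9].

## 4 Asymptotic Normality and Confidence Interval

Rescale the fitted importance weights as follows:
$$
\widehat\omega_i\propto e^{(\widehat\theta-\psi)^\top\varphi(Y_i)},\qquad \sum_{i=1}^m\frac{\widehat\omega_i}{1+\widehat\omega_i}=p .
$$
Let $a_1,\dots,a_p$ be deterministic unit vectors with $\sum_ja_ja_j^\top\preceq CI$. When $H$ has bounded condition number, the choice $a_j\propto H^{-1/2}e_j$ is allowed and corresponds to the coordinates of $\theta$. We call $T_1,\dots,T_p$ *normal on average* if
$$
\frac1p\sum_{j=1}^p\sup_t|\mathrm P(T_j\le t)-\Phi(t)|\to0 .
$$

**Theorem 4.1.** *Under the conditions of Theorem 3.1(a), the variables $\sqrt p\,a_j^\top v/\alpha_*$ are normal on average. Furthermore, $m^{-1}\sum_i\widehat\omega_i^k=\mathrm E\omega_*^k+o_p(1)$ for $k=1,2$. In particular,*
$$
\frac1p\sum_{i=1}^m\widehat\omega_i^2=\alpha_*^2+o_p(1).
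$$

We now add the sampling error of the data, in the benchmark case where the reference is the true law. This case also arises when one simulates under a simple null hypothesis. Here the answer is the same for every model. Put
$$
\Psi_0(\rho)=\min_{a\in\mathbb R}\mathrm E\big(\sqrt{1+a^2}\,G-a\sqrt\rho\big)_+^2 .
$$

**Theorem 4.2.** *Let the data be i.i.d. from $p(\cdot\mid\theta^*)$, independent of the simulation. Let $\psi=\theta^*$ and suppose Assumption 2.1 holds. Let $p/n\to\rho$ and $p/m\to\kappa$, with $\rho,\kappa\in(0,\infty)$.*

*The probability that $\widehat\theta$ exists tends to zero if $\kappa>\Psi_0(\rho)$, and to one if $\kappa<\Psi_0(\rho)$. In the latter case, the equations*
$$
\mathrm E\frac\omega{1+\omega}=\kappa,\qquad \varsigma^2=\frac{\rho(\mathrm E\omega)^2}{\kappa^2}+\frac{\mathrm E\omega^2}{\kappa},\qquad\omega=W(\tau e^{\varsigma G}),\tag{2}
$$
*have a unique positive solution $(\varsigma,\tau)$. The variables $\sqrt p\,a_j^\top H^{1/2}(\widehat\theta-\theta^*)/\varsigma$ are normal on average, and*
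$$
\widehat\varsigma^{\,2}:=\frac{(\sum_i\widehat\omega_i)^2}{np}+\frac{\sum_i\widehat\omega_i^2}{p}\to\varsigma^2\quad\text{in probability.}
$$

When $H$ has bounded condition number, the intervals
$$
\widehat\theta_j\pm\Phi^{-1}(1-\eta/2)\,\widehat\varsigma\,\sqrt{(H^{-1})_{jj}/p}
$$
therefore have average coverage tending to $1-\eta$.

Jensen's inequality gives $\mathrm E\omega\ge\kappa/(1-\kappa)$. The variance thus exceeds the Fisher value $(H^{-1})_{jj}/n$ by the factor
$$
\frac{\varsigma^2}{\rho}\ge\frac{1+\kappa/\rho}{(1-\kappa)^2}.
$$
So intervals with the classical correction $1+n/m$ still undercover. For $m=n$, the estimator ceases to exist at $p/n\approx0.39$.

## 5 Concluding Remarks

With a bounded number of draws per parameter, the simulated likelihood is described exactly by $\Psi$ and system (1). Our results concern the unpenalized estimator and nearly independent draws, and normality holds for all but a vanishing fraction of coordinates. We have not treated the Elastic-net estimator of [4] at linear sparsity, unthinned chains, or repeated updating of the reference.

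## References

[1] C. Geyer and E. Thompson. Constrained Monte Carlo maximum likelihood for dependent data. *J. R. Stat. Soc. B*, 1992.

[2] C. Geyer. On the convergence of Monte Carlo maximum likelihood calculations. *J. R. Stat. Soc. B*, 1994.

[3] B. Miasojedow and W. Rejchel. Sparse estimation in Ising model via penalized Monte Carlo methods. *JMLR*, 2018.

[4] H. Wei, X. Lei, Y. Han and H. Zhang. High-dimensional inference and FDR control for simulated Markov random fields. arXiv:2202.05612.

[5] R. Hummel, D. Hunter and M. Handcock. Improving simulation-based algorithms for fitting ERGMs. *J. Comput. Graph. Statist.*, 2012.

[6] J. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.

[7] S. Hayakawa, T. Lyons and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields*, 2023.

[8] E. Candès and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 2020.

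[9] P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 2019.

[10] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields*, 2018.

[11] C. Thrampoulidis, E. Abbasi and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory*, 2018.

[12] A. Montanari and B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

[13] Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. *Ann. Statist.*, 2023.

[14] X. Mai and Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. *ICLR*, 2025.

[15] G. Wen, H. Hu, Y. Lu, Z. Fan and T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it. Preprint, 2025.

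[16] C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. Preprint, 2026.

[17] R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.*, 2011.

[18] P. Yaskov. A short proof of the Marchenko–Pastur theorem. *C. R. Math.*, 2016.

[19] S. Mendelson. Learning without concentration. *J. ACM*, 2015.

[20] F. Götze, H. Sambale and A. Sinulis. Higher order concentration for functions of weakly dependent random variables. *Electron. J. Probab.*, 2019.

[21] H. Sambale and A. Sinulis. Logarithmic Sobolev inequalities for finite spin systems and applications. *Bernoulli*, 2020.

# Appendix

## A Auxiliary Results

Put $B=(I+\Delta\Delta^\top)^{1/2}$, $x=B^{-1}(z-\Delta)$ and $b=BH^{1/2}(\theta-\psi)$. Let $X$ have rows $x_1^\top,\dots,x_m^\top$. Then
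$$
\mathcal L_n^m(\theta)-\mathcal L_n^m(\psi)=\log L_\infty(b),\qquad L_\infty(b):=\frac1m\sum_ie^{x_i^\top b}.
$$
We have $\mathrm Exx^\top=I$. For unit $u$, the forms $u^\top x$ are uniformly subexponential and $\mathrm E(u^\top x)_+^2\ge c$. Also
$$
\sup_{\|A\|\le1}\mathrm E|x^\top Ax-\operatorname{tr}A|=o(p).\tag{3}
$$
The matrix $B-I$ is bounded and has rank at most one. It therefore suffices to prove Theorems 3.1, 3.2 and 4.1 in these coordinates.

For random quantities, $O(a)$ means that the $L^q$ norm is at most $C_qa$ for every $q$. The notation $o(1)$ means convergence to zero in $L^1$.

### A.1 Geometry of the Simulated Sample

**Lemma A.1.** *With probability tending to one, the following hold.*

*(a) $\|X\|\le C\sqrt m$, and $\|w\|\le Cm^{-1/2}(\|w\|_1+\|X^\top w\|)$ for all $w\in\mathbb R^m$.*

*(b) For every $e\in\mathbb R^m$ there is $\delta\in\mathbb R^p$ with $\max(\|\delta\|,\|X\delta+e\|_\infty)\le C\|e\|/\sqrt m$.*

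*(c) If $\kappa\le1/2$, every unit vector $u$ satisfies $|x_i^\top u|\ge c$ for at least $cm$ indices $i$.*

*Proof.* (a) We use the following result of [17, Section 3]. Let $z_1,\dots,z_m\in\mathbb R^p$ be independent with uniformly subexponential linear forms, and let $k\le\min(m,p)$. The restricted isometry constant of order $k$ of $p^{-1/2}(z_1,\dots,z_m)$ is at most
$$
C\sqrt{k/p}\,\log\big(em\sqrt p/k^{3/2}\big)+1/4,
$$
except with probability $Ce^{-c\sqrt k}+2\mathrm P(\max_i|\|z_i\|^2-p|\ge p/4)$.

Take $k=\lfloor cp\rfloor$ with $c$ small. Then $p\|w\|^2/2\le\|\sum_iw_iz_i\|^2\le2p\|w\|^2$ for all $k$-sparse $w$. Splitting the indices into boundedly many blocks bounds the operator norm by $C\sqrt m$.

Split a general $w$ into its $k$ largest entries and a remainder, whose norm is at most $\|w\|_1/\sqrt k$. This gives the second inequality with $z_i$ in place of $x_i$. Both inequalities pass to $x_i=B^{-1}(z_i-\Delta)$ because $\Delta$ is bounded.

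(b) Comparing support functions in (a) shows that the unit ball of $\mathbb R^m$ lies in $Cm^{-1/2}\big([-1,1]^m+\{X\delta:\|\delta\|\le1\}\big)$.

(c) Split the rows into a first batch of $\lceil3m/4\rceil$ rows and a second batch of $k$ rows. Condition (3) implies the Marchenko–Pastur law [18]. Hence $m^{-1}\sum x_ix_i^\top$, summed over the first batch, has $o_p(p)$ eigenvalues below $1/100$.

Fix a small $\eta>0$. For a set $I$ of at most $\eta m$ rows of the first batch, delete these rows and let $E_I$ be the span of the eigenvectors with eigenvalues below $1/100$. By interlacing, $\dim E_I\le2\eta m$. If fewer than $\eta m$ rows satisfy $|x_i^\top u|\ge\eta$, then for some $I$ the vector $u$ belongs to
$$
\mathcal T_I=\{u:\|u\|=1,\ \operatorname{dist}(u,E_I)\le10\eta\}.
$$

We apply the small-ball method [19] to the second batch. Let $\chi(t)=\min\{1,(4|t|-1)_+\}$. The Paley–Zygmund inequality gives $\mathrm E\chi(x^\top u)\ge c_1$. By symmetrization and contraction, the expected uniform deviation over $\mathcal T_I$ of the second-batch average of $\chi(x_i^\top u)$ is at most
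$$
C\big(\sqrt{\dim E_I/k}+\eta\sqrt{p/k}\big)\le C\sqrt\eta .
$$
By bounded differences, this average is at least $c_1/2$ throughout $\mathcal T_I$, except with probability $e^{-c_2m}$. Here $c_2$ does not depend on $\eta$. There are at most $e^{C\eta\log(1/\eta)m}$ sets $I$. For small $\eta$, every $u$ in every $\mathcal T_I$ therefore has more than $\eta m$ rows with $|x_i^\top u|\ge1/4$. This proves (c). ∎

### A.2 A Central Limit Theorem for Stable Vectors

Call $\Gamma=\Gamma(x_1,\dots,x_m)\in\mathbb R^p$ *stable* if $\|\Gamma\|=O(1)$ and, uniformly in $i$,
$$
\Gamma=\Gamma_i+D_i+O(m^{-3/4}),
$$
where $\Gamma_i$ does not depend on $x_i$ and
$$
\mathrm E\big[|y^\top D_i|^q\mid x_j,\ j\ne i\big]\le C_q(\|y\|/m)^q\quad\text{for all }y\text{ and }q.
$$
Linear combinations of stable vectors are stable.

**Lemma A.2.** *Let $\Gamma$ be stable, $v=\Gamma-\mathrm E\Gamma$ and $\nu=\mathrm E\|v\|^2$. Then $\|v\|^2=\nu+o(1)$, and $u^\top v=o(1)$ for deterministic unit vectors $u$. If $x$ is an independent row and $|g|\le1$ is a deterministic function, then*
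$$
\mathrm E_x\big[g(x)\big(e^{\mathrm ix^\top v}-e^{-\nu/2}\big)\big]=o(1).\tag{4}
$$

*Proof.* Let $\mathrm E_i$ denote conditioning on $x_1,\dots,x_i$. Put
$$
N_i=(\mathrm E_i-\mathrm E_{i-1})D_i,\qquad N=\sum_iN_i,\qquad A_i=\mathrm E_{i-1}N_iN_i^\top,\qquad A=\sum_iA_i .
$$
Orthogonality of martingale differences gives $\mathrm E\|v-N\|^2\le Cm^{-1/2}$. Stability gives $A_i\preceq Cm^{-2}I$ and $\mathrm E\|N_i\|^4\le Cm^{-2}$. In particular, $u^\top v=o(1)$.

Next,
$$
\|N\|^2-\operatorname{tr}A=\sum_i\Big(2N_i^\top\sum_{j<i}N_j+\|N_i\|^2-\operatorname{tr}A_i\Big)
$$
is a martingale sum with variance at most $C/m$. Also $\|v\|^2-\|\Gamma_i-\mathrm E\Gamma\|^2=O(m^{-3/4})$, so the Efron–Stein inequality gives $\operatorname{var}\|v\|^2\le Cm^{-1/2}$. Thus both $\|v\|^2$ and $\operatorname{tr}A$ equal $\nu+o(1)$.

Fix $y$ with $\|y\|\le C\sqrt m$, so that $y^\top Ay$ is bounded. Telescoping and a conditional Taylor expansion give
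$$
\big|\mathrm E\,e^{\mathrm iy^\top N+y^\top Ay/2}-1\big|\le C\sum_i\mathrm E\big[|y^\top N_i|^3+(y^\top A_iy)^2\big]\le Cm^{-1/2}.
$$
For independent rows $x,x'$, condition (3) gives $x^\top Ax=\nu+o(1)$, while $\mathrm E(x^\top Ax')^2\le C/m$. Hence, with expectation over the sample and in probability over $x,x'$,
$$
\mathrm E\,e^{\mathrm ix^\top v}-e^{-\nu/2}\to0,\qquad \mathrm E\,e^{\mathrm i(x-x')^\top v}-e^{-\nu}\to0 .
$$
Expanding the second moment of the left side of (4) finishes the proof. ∎

We use the lemma through the Cramér–Wold device, along subsequences. Let $v,v'$ be centered stable vectors. Given the sample, $(x^\top v,x^\top v')$ is asymptotically Gaussian with covariance $\mathrm E\langle v,v'\rangle$ between its components. It is asymptotically independent of any finite family of deterministic linear forms in $x$. Test functions of polynomial growth are allowed, since all moments are bounded.

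### A.3 The Limiting Convex Program

Call a triple $(\mu,\alpha,\xi)$ *feasible* if $\xi=\xi(x,G)$ satisfies $\|\xi\|_{L^2}\le\sqrt\kappa\,\alpha$. Associate with it the variable
$$
Z=x^\top\mu+\alpha G+\xi,
$$
and let $V$ be the infimum of $\mathrm Ee^Z$ over feasible triples.

For $R\ge0$, let $\ell_R(r)=e^r$ for $r\le R$, continued by its second-order Taylor polynomial for $r>R$. Then $\ell_R''(r)=e^{r\wedge R}$, and
$$
e^{r\wedge R}\le\ell_R(r)\le e^r,\qquad \ell_R(r)\ge\tfrac12(1+r)_+^2,\qquad \ell_R(r)\ge\tfrac12e^R(r-R)_+^2 .\tag{5}
$$
For $\lambda\in(0,1]$, define
$$
J_{\lambda,R}=\mathrm E\ell_R(Z)+\tfrac\lambda2(\|\mu\|^2+\alpha^2).
$$

**Lemma A.3.** *Suppose $\kappa\le\Psi-\varepsilon$. The following hold, with all bounds and limits uniform in $p$.*

*(a) Feasible triples with $\mathrm E\ell_R(Z)\le2$ satisfy $\|\mu\|+\alpha\le C_0$, where $C_0$ does not depend on $R$. The infimum $V$ is attained, and $V\ge c$.*

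*(b) The minimizer $(\mu_*,\alpha_*,\xi_*)$ is unique. If feasible triples satisfy $\mathrm Ee^Z-V\to0$, then $\|\mu-\mu_*\|+|\alpha-\alpha_*|\to0$ and $Z-Z_*\to0$ in probability.*

*(c) The minimizer corresponds to the unique solution of (1), with $\xi_*=-\omega_*$ and $e^{Z_*}=\omega_*/\tau_*$. Moreover, $V\le e^{-\kappa/2}\inf_b\mathrm Ee^{x^\top b}$.*

*(d) As $\lambda\to0$ and $R\to\infty$, we have $\inf J_{\lambda,R}-V\to0$. Feasible triples with $J_{\lambda,R}\le\inf J_{\lambda,R}+\lambda$ converge as in (b).*

*Proof.* (a) Let $N=\|(x^\top\mu+\alpha G)_+\|_{L^2}$. By (5), $N\le2+\sqrt\kappa\alpha$. By the definition of $\Psi$, $N\ge\sqrt\Psi\alpha$. By Jensen's inequality, $N\ge c\|\mu\|$. These inequalities bound $\alpha$ and $\mu$. Convexity, Fatou's lemma and weak compactness give a minimizer, and $V\ge e^{\mathrm EZ_*}\ge c$.

(b) Take two feasible triples with values at most $V+\delta$. Their midpoint is feasible, so $\mathrm E(e^{Z/2}-e^{Z'/2})^2\le2\delta$. Both variables are bounded in $L^2$. Hence $Z-Z'\to0$ in probability and in $L^{4/3}$ as $\delta\to0$.

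If the constraint at the midpoint has slack $s$, we may subtract the constant $s$ from $(\xi+\xi')/2$. Thus $V\le e^{-s}(V+\delta)$, and $s\le C\delta$. The parallelogram law now gives
$$
\|\xi-\xi'\|_{L^2}^2\le\kappa(\alpha-\alpha')^2+C\delta .
$$
Put $T=x^\top(\mu-\mu')+(\alpha-\alpha')G$, which is bounded in $L^4$. Then
$$
(1-\sqrt\kappa)\,\mathrm ET^2-C\sqrt\delta\le\mathrm E[T(Z-Z')]\to0 .
$$
Since $\kappa\le1/2$ and $\mathrm ET^2=\|\mu-\mu'\|^2+(\alpha-\alpha')^2$, this proves (b).

(c) The triple $(b,\sqrt\kappa,-\kappa)$ is feasible and has value $e^{-\kappa/2}\mathrm Ee^{x^\top b}$. This proves the bound on $V$ and shows that $\alpha_*>0$.

Put $U=x^\top\mu_*+\alpha_*G$. The pointwise minimizer of $e^{U+\xi}+\xi^2/(2\tau)$ is $\xi=-W(\tau e^U)$. Its $L^2$ norm increases continuously from $0$ to $\infty$ with $\tau$. Hence $\xi_*=-\omega_*$, where $\tau_*$ is determined by $\mathrm E\omega_*^2=\kappa\alpha_*^2$.

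The function $\|Z_*-x^\top\mu-\alpha G\|_{L^2}^2-\kappa\alpha^2$ vanishes at $(\mu_*,\alpha_*)$. It is nonnegative nearby, since slack would let us lower the value. Its gradient therefore vanishes, which gives
$$
\mathrm E[x\omega_*]=0,\qquad \mathrm E[G\omega_*]=\kappa\alpha_* .
$$
Gaussian integration by parts gives $\mathrm E[G\omega_*]=\alpha_*\mathrm E[\omega_*/(1+\omega_*)]$. Thus (1) holds.

Conversely, a solution of (1) defines a feasible triple with $\xi=-\omega$, $e^Z=\omega/\tau$ and $\mathrm E[\omega Z]=0$. For any other feasible triple,
$$
\tau\big(\mathrm Ee^{Z'}-\mathrm Ee^Z\big)\ge\mathrm E[\omega(Z'-Z)]\ge\alpha'\big(\mathrm E[G\omega]-\sqrt\kappa\|\omega\|_{L^2}\big)=0.\tag{6}
$$
So every solution of (1) gives the minimizer.

(d) Such a triple has $\mathrm E\ell_R(Z)\le\min(2,V+C\lambda)$. By (5), $\|(Z-R)_+\|_{L^2}\le2e^{-R/2}$. Put $\eta=2e^{-R/2}/\sqrt\kappa$. The triple $(\mu,\alpha+\eta,\xi-(Z-R)_+)$ is feasible, and Hölder's inequality gives
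$$
V\le\mathrm Ee^{Z\wedge R+\eta G}\le e^{R\eta+\eta/2}\big(\mathrm E\ell_R(Z)\big)^{1-\eta}.
$$
Since $R\eta\to0$, both claims follow from (a) and (b). ∎

## B The Regularized Problem

Fix $\lambda$ and $R$, on which the constants of this section may depend. Write $\ell=\ell_R$, $J=J_{\lambda,R}$ and $L_R(b)=m^{-1}\sum_i\ell(x_i^\top b)$. Let $\tilde b$ minimize
$$
L(b)=L_R(b)+\tfrac\lambda2\|b\|^2,
$$
so that $\|\tilde b\|\le\sqrt{2/\lambda}$. Put $\mu_0=\mathrm E\tilde b$, $v_0=\tilde b-\mu_0$ and $\alpha_0^2=\mathrm E\|v_0\|^2$.

**Lemma B.1.** *The vector $\tilde b$ is stable, and $\ell'(x_i^\top\tilde b)=O(1)$. There is a feasible triple $(\mu_0,\alpha_0+o(1),\xi_0)$, with variable $Z_0$, such that:*

*(a) its value is $\inf J+o(1)$, and $L(\tilde b)=\inf J+o_p(1)$;*

*(b) the bounded Lipschitz distance between the empirical law of the $x_i^\top\tilde b$ and the law of $Z_0$ is $o_p(1)$;*

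*(c) the variables $\sqrt p\,a_j^\top v_0/\alpha_0$ are normal on average.*

*Proof.* For $t\ge0$, define $r(u,t)$ by $r+t\ell'(r)=u$, and put $s(u,t)=\ell'(r)$. Then
$$
0<s\le C(1+|u|),\qquad s':=\partial_us=\frac{\ell''(r)}{1+t\ell''(r)} .
$$
The functions $r,s,s'$ are Lipschitz in $u$. They are Lipschitz in $t$ with constant $C(1+|u|)$.

The product $ts'(u,t)$ is nondecreasing in $t$. Indeed, $t\ell''(r)=(u-r)\ell''(r)/\ell'(r)$, where $r$ decreases in $t$ and $\ell''/\ell'$ is nonincreasing.

*Step 1: leaving out one draw.* Let $L^{(i)}$ be $L$ with its $i$th term removed, and let $b_i$ be its minimizer. Put
$$
Q_i=\big(\nabla^2L^{(i)}(b_i)\big)^{-1},\qquad u_i=x_i^\top b_i,\qquad t_i=x_i^\top Q_ix_i/m,\qquad d_i=-s(u_i,t_i)Q_ix_i/m .
$$
We have $\|X\|^4\le\sum_{j,k}(x_j^\top x_k)^2=O(m^3)$. For $j\ne i$, conditioning on the rows other than $x_i$ gives $x_j^\top d_i=O(m^{-1/2})$.

By the definition of $s$, the first-order terms in $\nabla L(b_i+d_i)$ cancel. What remains is $m^{-1}\sum_{j\ne i}x_j\epsilon_j$ with $|\epsilon_j|\le C(x_j^\top d_i)^2$, and this is $O(m^{-3/4})$. Strong convexity yields
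$$
\tilde b=b_i+d_i+O(m^{-3/4}),\qquad x_i^\top\tilde b=r(u_i,t_i)+O(m^{-1/4}).\tag{7}
$$
Thus $\tilde b$ is stable and $\ell'(x_i^\top\tilde b)=O(1)$.

Below, $F$ is either the identity or
$$
F(b)=p^{-1/2}\sum_ja_jf_j\big(\sqrt p\,a_j^\top(b-\mu_0)\big),\tag{8}
$$
where $f_j,f_j',f_j''$ are uniformly bounded. The map $F$ is Lipschitz, and $a_j^\top d_i=O(1/m)$. Taylor expansion and (7) give
$$
F(\tilde b)=F(b_i)+DF(b_i)d_i+O(m^{-3/4}),\qquad\|DF(\tilde b)-DF(b_i)\|=O(m^{-1/4}).\tag{9}
$$
So $F(\tilde b)$ is stable as well.

*Step 2: the inverse Hessian.* Put $Q=(\nabla^2L(\tilde b))^{-1}$, $\tilde Q_i=(\nabla^2L^{(i)}(\tilde b))^{-1}$ and $\hat t=\operatorname{tr}Q/m$. We have
$$
\tilde Q_i-Q_i=\tilde Q_i\Big(\frac1m\sum_{j\ne i}\gamma_jx_jx_j^\top\Big)Q_i,\qquad\gamma_j=\ell''(x_j^\top b_i)-\ell''(x_j^\top\tilde b).
$$
By (7), $\sum_{j\ne i}(x_j^\top(\tilde b-b_i))^2=O(1)$, so $\|\gamma\|=O(1)$. Also $\max_{j\ne i}|x_j^\top Q_ix_i|=O(m^{5/8})$. It follows that $\|(\tilde Q_i-Q_i)x_i\|=O(m^{3/8})$, and that $\tilde Q_i-Q_i$ has trace norm $O(\sqrt m)$. The matrix $Q-\tilde Q_i$ is bounded and has rank one.

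Let $M=DF(\tilde b)$. These bounds, with (3) and (9), show that $x_i^\top M\tilde Q_ix_i/m$ and $x_i^\top DF(b_i)Q_ix_i/m$ both equal $\operatorname{tr}(MQ)/m+o(1)$. In particular, $t_i=\hat t+o(1)$.

Expand $\operatorname{tr}M=\operatorname{tr}(MQ\nabla^2L(\tilde b))$ and apply the Sherman–Morrison formula to each $Qx_i$. This gives
$$
\frac{\operatorname{tr}M}m=\Big(\lambda+\frac1m\sum_is'(u_i,\hat t)\Big)\frac{\operatorname{tr}(MQ)}m+o(1).\tag{10}
$$
Comparison with the case $M=I$ yields
$$
\operatorname{tr}(MQ)/m=\hat t\,\operatorname{tr}M/p+o(1).\tag{11}
$$

*Step 3: concentration of $\hat t$.* Put $U=x^\top\mu_0+\alpha_0G$ and $\chi(t)=\mathrm Es'(U,t)$. Let $\tau_0$ be the unique root of
$$
\tau_0\big(\chi(\tau_0)+\lambda\big)=\kappa.\tag{12}
$$
It is bounded away from $0$ and $\infty$. By (7), Lemma A.2 and equicontinuity, $\mathrm E_xs'(x^\top b_1,t)=\chi(t)+o(1)$ uniformly for $t\in[0,\kappa/\lambda]$.

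Take $M=I$ in (10), multiply by $\hat t-\tau_0$, and take expectations. By exchangeability, the average over $i$ can be replaced by its first term. Replace $\hat t$ by $\operatorname{tr}Q_1/m$, which is independent of $x_1$, integrate over $x_1$, and replace it back. We obtain
$$
\mathrm E\big[(\hat t-\tau_0)\big(\hat t\chi(\hat t)+\lambda\hat t-\kappa\big)\big]\to0 .
$$
Since $t\chi(t)$ is nondecreasing, the left side is at least $\lambda\mathrm E(\hat t-\tau_0)^2$. Hence $\hat t=\tau_0+o(1)$.

*Step 4: the stationarity equations.* Put $S=s(U,\tau_0)$ and $\sigma^2=\mathrm ES^2\ge c$. Start from
$$
\frac1m\sum_ix_i\ell'(x_i^\top\tilde b)+\lambda\tilde b=0.\tag{13}
$$
Take the inner product with any deterministic unit vector, and then expectations. By (7), Step 3 and Lemma A.2,
$$
\|\mathrm E[xS]+\lambda\mu_0\|\to0.\tag{14}
$$

Now take the inner product of (13) with $\bar F=F(\tilde b)-\mathrm EF(\tilde b)$. This gives
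$$
\mathrm E\big[\ell'(x_1^\top\tilde b)\,x_1^\top\bar F\big]+\lambda\mathrm E\langle v_0,\bar F\rangle=0 .
$$
By (9) and (11),
$$
x_1^\top\bar F=x_1^\top\big(F(b_1)-\mathrm EF(\tilde b)\big)-s(u_1,\tau_0)\,\tau_0\operatorname{tr}DF(b_1)/p+o(1).
$$
Apply Lemma A.2 to the pair $(v_0,\bar F)$. By Gaussian integration by parts, the first term contributes $\chi(\tau_0)\mathrm E\langle v_0,\bar F\rangle+o(1)$. The second contributes $-\sigma^2\tau_0\,\mathrm E\operatorname{tr}M/p+o(1)$. Using (12), we get
$$
\kappa\,\mathrm E\langle v_0,F(\tilde b)\rangle=\sigma^2\tau_0^2\,\mathrm E\operatorname{tr}M/p+o(1).\tag{15}
$$
When $F$ is the identity, this reads
$$
\kappa\alpha_0^2=\sigma^2\tau_0^2+o(1).\tag{16}
$$
In particular, $\alpha_0\ge c$.

For $F$ as in (8), put $T_j=\sqrt p\,a_j^\top v_0$. Then (15) and (16) give
$$
\frac1p\sum_j\mathrm E\big[T_jf_j(T_j)-\alpha_0^2f_j'(T_j)\big]\to0 .
$$
Solutions of Stein's equation for 1-Lipschitz test functions are admissible as $f_j$, and they may be chosen separately for each $j$. So the average Wasserstein distance from $T_j$ to $\mathcal N(0,\alpha_0^2)$ tends to zero. This proves (c).

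*Step 5: optimality.* Put $\xi_0=-\tau_0S$ and $Z_0=U+\xi_0$, so that $\ell'(Z_0)=S$. By (12) and (16),
$$
\mathrm E[GS]+\lambda\alpha_0=\alpha_0\kappa/\tau_0=\sigma\sqrt\kappa+o(1).
$$
A feasible triple with $J\le1$ is bounded. For such a triple, convexity, (14) and (16) give
$$
J(\mu,\alpha,\xi)-J(\mu_0,\alpha_0,\xi_0)\ge(\alpha-\alpha_0)\sigma\sqrt\kappa-\sigma\sqrt\kappa\,\alpha+\tau_0\sigma^2+o(1)=o(1).
$$
By (16), increasing $\alpha_0$ by $o(1)$ makes our triple feasible. Its value is therefore $\inf J+o(1)$.

By (7) and Lemma A.2, $\mathrm EL(\tilde b)=J(\mu_0,\alpha_0,\xi_0)+o(1)$. Since $0\le L(\tilde b)-L^{(i)}(b_i)\le\ell(u_i)/m$, the Efron–Stein inequality gives $\operatorname{var}L(\tilde b)\le C/m$. This proves (a).

*Step 6: the empirical law.* Let $k,k',k''$ be bounded. The average $m^{-1}\sum_jk(x_j^\top\tilde b)$ has mean $\mathrm Ek(Z_0)+o(1)$. It differs from $m^{-1}\sum_{j\ne i}k(x_j^\top b_i)$ by $g_i^\top(\tilde b-b_i)+O(1/m)$, where $g_i=m^{-1}\sum_{j\ne i}x_jk'(x_j^\top b_i)$. Symmetrization and contraction give
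$$
\|g_i\|\le C\sup_{\|u\|=1}\frac1m\sum_j|x_j^\top u|=O(1).
$$
As $g_i$ is independent of $x_i$, the difference is $O(m^{-3/4})$ by (7). The Efron–Stein inequality now proves (b). ∎

## C Proofs of the Results in Sections 2 and 3

**Proof of Lemma 2.1.** Let $|\nabla f|^2$ be the sum over sites of the largest squared change in $f$ caused by altering that site. Under the Dobrushin and conditional probability bounds in (a), the logarithmic Sobolev inequality of [20, 21] gives
$$
\|f-\mathrm Ef\|_{L^q}\le C\sqrt q\,\big\||\nabla f|\big\|_{L^q},\qquad q\ge2.\tag{17}
$$
These bounds also hold in case (b).

In case (b), we first show $H\succeq e^{-4}I$. Write each factor $e^{\psi_{jk}y_jy_k}$ as $e^{-|\psi_{jk}|}$ plus a nonnegative remainder. Introduce an auxiliary variable selecting one of the two terms. Call a site free if all its pairs select the constant term. Given the selections and the other spins, the free spins are independent and uniform. Any two sites are both free with probability at least $e^{-4}$. Hence $\operatorname{var}(u^\top\varphi)\ge e^{-4}\|u\|^2$.

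For $f=u^\top\varphi$ in case (a), $|\nabla f|\le C\|u\|$. In case (b), $|\nabla f|^2=4\sum_j(\sum_ku_{jk}y_k)^2$. Applying (17) to the inner sums, which have mean zero, gives $\||\nabla f|\|_{L^q}\le C\sqrt q\|u\|$. In both cases (17) yields the subexponential bound.

Now let $f=z^\top Az$ with $\|A\|\le1$, and suppose each site enters at most $D$ features. Let $\delta_k$ be a change in $\varphi$ caused by site $k$. Then $\sum_k\langle w,\delta_k\rangle^2\le CD\|w\|^2$ for all $w$, and $\sum_k\|\delta_k\|^4\le CDp$. Therefore $|\nabla f|^2\le CDp\le Cp^{3/2}$. Inequality (17) with $q=8$ gives both remaining conditions of Assumption 2.1.

For (c), put $T=u^\top(z-\Delta)$ with $\|u\|=1$. The Paley–Zygmund inequality and tightness of $1/w$ give $\mathrm E[w|T|]\ge c$. Hence $\mathrm E[wT_+]\ge c/2-o(1)$, and the Cauchy–Schwarz inequality bounds $\mathrm ET_+^2$ from below.

For the last claim, take $w=p(Y\mid\theta^\circ)/h(Y)$. Then $\mathrm E[wz]=\Delta$, so $\|\Delta\|\le\sqrt{M_1}$. The variable $\log w$ has bounded variance and $\mathrm P(w\ge1/2)\ge1/(4M_1)$, so $1/w$ is tight. ∎

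**Proof of Theorem 3.1(b).** Choose $\mu$ with $\mathrm E(G+x^\top\mu)_+^2\le\Psi+\varepsilon/2$. Assumption 2.2 gives $\|\mu\|\le C$. Put
$$
s=\sqrt\kappa-\sqrt{\Psi+\varepsilon/2}\ge c,\qquad \xi=-(G+x^\top\mu)_+-s .
$$
The triple $(\mu,1,\xi)$ is feasible and has $Z\le-s$. Multiplying it by $T>0$ shows that $\inf J_{\lambda,0}\le e^{-Ts}+C\lambda T^2$. This can be made smaller than any fixed $\eta>0$.

By Lemma B.1(a) and (5), the vector $e=(\mathbf 1+X\tilde b)_+$ then has $\|e\|^2/m\le4\eta$ with probability tending to one. For small $\eta$, Lemma A.1(b) gives $\delta$ such that
$$
x_i^\top(\tilde b+\delta)\le-1+C\sqrt\eta\le-1/2\quad\text{for every }i .
$$
This strictly separates $\bar\varphi$ from the simulated statistics, and $\log L_\infty\to-\infty$ along this direction. ∎

**Proof of Theorems 3.1(a) and 3.2.** Fix a small $\lambda$ and a large $R$. All statements below hold with probability tending to one. By Lemmas A.2, A.3(a) and B.1, $\|\tilde b\|\le C_0+1$.

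On the ball of radius $C_0+2$, we claim that $\nabla^2L_R\succeq c_0I$, with $c_0$ independent of $R$ and $\lambda$. For each unit $u$, Lemma A.1(c) supplies $cm$ rows with $|x_i^\top u|\ge c$. Since $\|Xb\|^2\le Cm$ on the ball, at least half of these rows have $x_i^\top b\ge-C'$. This proves the claim.

Since $L_R(\tilde b)\le1$, (5) shows that $e=(X\tilde b-R\mathbf 1)_+$ has $\|e\|^2/m\le2e^{-R}$. Put $\eta=Ce^{-R/2}$. Lemma A.1(b) gives a point $b'$ with
$$
\|b'-\tilde b\|\le\eta,\qquad L_\infty(b')\le e^\eta L_R(\tilde b)\le L_R(\tilde b)+2\eta .
$$
On the other hand, if $\|b-\tilde b\|=s\le1$, then
$$
L_\infty(b)\ge L_R(b)\ge L_R(\tilde b)-\lambda(C_0+1)s+c_0s^2/2 .
$$
For $s=C(\lambda+\sqrt\eta)$, the right side exceeds $L_\infty(b')$. The function $L_\infty$ is strictly convex because $X$ has full column rank. It therefore has a unique minimizer $\hat b$, and
$$
\|\hat b-\tilde b\|+|L_\infty(\hat b)-L(\tilde b)|\le C(\lambda+e^{-R/4}).\tag{18}
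$$
The constant here does not depend on $\lambda$ or $R$. This proves Theorem 3.1(a).

Lemma A.2 gives $\|\tilde b-\mu_0\|=\alpha_0+o_p(1)$ and $u^\top(\tilde b-\mu_0)=o_p(1)$. By Lemmas B.1(a) and A.3(d), $(\mu_0,\alpha_0,L(\tilde b))$ approaches $(\mu_*,\alpha_*,V)$ when $p\to\infty$ and then $\lambda\to0$, $R\to\infty$. Theorem 3.2 follows from (18) and Lemma A.3(c), since $\mathcal L_n(\theta)-\mathcal L_n^m(\psi)=\log\mathrm Ee^{x^\top b}$. ∎

**Proof of Corollary 3.1.** Here $H=I$, and $\|\bar\varphi-\mathrm E_{\theta^*}\varphi\|=o_p(1)$. A change of $o(1)$ in $\Delta$ changes $\Psi$ by $o(1)$ and multiplies $\mathrm Ee^Z$ by $1+o(1)$ on bounded sets. By Lemma A.3(b), we may therefore take $\bar\varphi=\mathrm E_{\theta^*}\varphi$. Lemma 2.1 applies with $M_1=(1+\tanh^2\beta)^2<4$, so $\Psi>1/8$.

Features outside the triangle $\{1,2,3\}$ have conditional mean zero given $y_1,y_2,y_3$. By Jensen's inequality, $\Psi$ is computed on the triangle alone. The solution of (1) for the triangle, extended by zeros, solves the full system. So $\mu_*$ does not depend on the dimension.

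Put $g(u)=\mathrm EW(\tau_*e^{u+\alpha_*G})$. The function $W(e^u)$ is log-concave, because its logarithmic derivative is $1/(1+W(e^u))$. By Prékopa's theorem, $\log g$ is concave. It is also analytic and increasing, and it is not affine since $g$ grows linearly. Its inverse $\Lambda$ is therefore strictly convex.

Let $u_{ab}$ be the value of $\mu_*^\top(z-\Delta)$ when $y_1y_2=a$ and $y_2y_3=b$. The three moment equations in (1) determine the law of $(a,b)$, so $g(u_{ab})\propto e^{\beta(a+b)}$. For some constant $k$,
$$
4\mu_{*,13}=u_{++}+u_{--}-u_{+-}-u_{-+}=\Lambda(k+2\beta)+\Lambda(k-2\beta)-2\Lambda(k)>0 .
$$
Theorem 3.2 gives $\widehat\theta_{13}\to\mu_{*,13}$ in probability. ∎

## D Proofs of the Results in Section 4

**Proof of Theorem 4.1.** For every $\delta\in\mathbb R^p$, we have $p^{-1}\sum_j(\sqrt p\,a_j^\top\delta)^2\le C\|\delta\|^2$. Also $\alpha_*^2\ge\kappa$ by (1). Normality on average therefore passes from Lemma B.1(c) to $\hat b$, by (18) and Lemma A.3(d).

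In the same way, Lemma B.1(b) shows that the empirical law of the $x_i^\top\hat b$ approaches the law of $Z_*$. It remains to control second moments.

Put $\hat w_i=e^{x_i^\top\hat b}$ and $\tilde w_i=\ell_R'(x_i^\top\tilde b)$. Both vectors have average at most one. Stationarity gives $X^\top\hat w=0$ and $\|X^\top\tilde w\|\le C\lambda m$. By Lemma A.1(a), both have empirical second moments bounded independently of $\lambda$ and $R$.

Let $p\to\infty$ and then $\lambda\to0$, $R\to\infty$. By (18), $\hat w-\tilde w$ tends to zero in empirical probability, and hence in empirical $L^1$. Applying Lemma A.1(a) to $\hat w-\tilde w$ shows that it tends to zero in empirical $L^2$. For fixed $\lambda$ and $R$, the $\tilde w_i$ have bounded fourth moments. The $\hat w_i^2$ are thus asymptotically uniformly integrable, and
$$
\frac1m\sum_i\hat w_i^k=\mathrm E(\omega_*/\tau_*)^k+o_p(1),\qquad k=1,2 .
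$$

Finally, $Z_*$ is tight. So $\tau_*$ is bounded away from $0$ and $\infty$, and $t\mapsto\mathrm E[te^{Z_*}/(1+te^{Z_*})]$ crosses $\kappa$ at $\tau_*$ with slope bounded below. The common ratio $\widehat\omega_i/\hat w_i$ is therefore $\tau_*+o_p(1)$. ∎

**Proof of Theorem 4.2.** Now $\Delta$ is the average of $n$ independent copies of $z$. It is stable as a function of those copies, and the proof of Lemma A.2 applies to them. Hence $\|\Delta\|^2\to\rho$ in probability, and $z^\top\Delta$ is asymptotically $\mathcal N(0,\rho)$ given $\Delta$.

Let $k$ have bounded first and second derivatives. Put $F(\Delta)=\mathrm E_z[z\,k(z^\top\Delta)]$ and $\gamma=\mathrm Ek'(\sqrt\rho G)$. The map $F$ has a bounded derivative and a Taylor remainder of at most $C\|\delta\|^2$, so $F(\Delta)$ is stable. Apply Lemma A.2 to $\Delta$ and $\bar F=F-\mathrm EF$, and integrate by parts. This gives $\|\mathrm EF\|\to0$ and
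$$
\mathrm E\langle\Delta,F\rangle\to\gamma\rho,\qquad \mathrm E\|\bar F\|^2=\mathrm E\big[z^\top\bar F\,k(z^\top\Delta)\big]=\gamma\,\mathrm E\langle\Delta,F\rangle+o(1).
$$
Consequently $\mathrm E\|F-\gamma\Delta\|^2\to0$. Uniform approximation extends this to Lipschitz $k$.

Put $x^\circ=G_1-\sqrt\rho$. For a Lipschitz function $w^\circ(G_1,G)$, set $w=w^\circ(z^\top\Delta/\sqrt\rho,G)$. We have shown that
$$
\mathrm E[w(z-\Delta)\mid\Delta]=\mathrm E[w^\circ x^\circ]\,\Delta/\sqrt\rho+o_p(1)\tag{19}
$$
in Euclidean norm. We use (19) three times, each time with $\mathrm E[w^\circ x^\circ]=0$.

First, take $w^\circ=1+a(x^\circ)_+$ with the appropriate $a>0$. Lemma 2.1(c) gives Assumption 2.2 with probability tending to one.

Second, take $w^\circ=(G+a^\circ x^\circ)_+$, where $a^\circ$ minimizes $\mathrm E(G+ax^\circ)_+^2$. The minimum is $\Psi_0(\rho)$. At $\mu=a^\circ\Delta/\sqrt\rho$, the convex function defining $\Psi$ has value $\Psi_0(\rho)+o_p(1)$ and gradient $o_p(1)$. Its minimizers are bounded by Assumption 2.2. Hence $\Psi\to\Psi_0(\rho)$ in probability. Theorem 3.1, applied conditionally on the data along almost surely convergent subsequences, gives the threshold.

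Third, suppose $\kappa<\Psi_0(\rho)$. The proof of Lemma A.3 uses only bounds on linear forms, so it applies to the scalar $x^\circ$ with this value of $\kappa$. Let $(\mu^\circ,\alpha^\circ,\tau^\circ)$ be the resulting unique solution of (1), and take $w^\circ$ to be its weight $\omega^\circ$. Integration by parts turns the first equation into $\mu^\circ\kappa=\sqrt\rho\,\mathrm E\omega^\circ$. Setting $\varsigma^2=\mu^{\circ2}+\alpha^{\circ2}$ and $\tau=\tau^\circ e^{-\mu^\circ\sqrt\rho}$ gives a bijection between solutions of this scalar system and positive solutions of (2).

By (19), the triple $(\mu^\circ\Delta/\sqrt\rho,\alpha^\circ,\tau^\circ)$ solves the $p$-dimensional system (1) up to $o_p(1)$. Change $\tau^\circ$ by $o_p(1)$ so that the last equation holds exactly. The calculation (6) then shows that the associated feasible triple has value $V+o_p(1)$. Lemma A.3(b) yields
$$
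\mu_*=\mu^\circ\Delta/\sqrt\rho+o_p(1),\qquad\alpha_*=\alpha^\circ+o_p(1).
$$
The last equation in (1) then gives $\tau_*\to\tau^\circ$, and so $\mathrm E\omega_*^k\to\mathrm E\omega^{\circ k}$ for $k=1,2$.

We conclude that
$$
H^{1/2}(\widehat\theta-\theta^*)=\mu^\circ\Delta/\sqrt\rho+v+o_p(1).
$$
By the Berry–Esseen theorem, $\sqrt p\,a_j^\top\Delta/\sqrt\rho$ is asymptotically standard normal, uniformly in $j$. By Theorem 4.1, the variables $\sqrt p\,a_j^\top v/\alpha^\circ$ are normal on average given the data. The two variances add to $\varsigma^2$. Consistency of $\widehat\varsigma^{\,2}$ follows from the moment statement in Theorem 4.1 and from (2). ∎
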